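# Counting Accurate Episodes: A Short Proof of the ActSafe Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns on a physical system has to respect its constraints while it collects data. The ActSafe theorem of As et al. (2025) states that this is possible with continuous states and actions: every episode is safe, and finitely many episodes give a policy that is $\epsilon$-optimal among those reachable in $H$ expansions of a safe set. Its proof divides learning into epochs of implicitly defined lengths. In this work, we replace the epochs by a single count of the episodes in which the model is inaccurate. The proof needs two elementary lemmas and the confidence bound that defines the algorithm. It also improves the sample complexity from $(H+1)K$ to $H+K$, where $K$ is the original cost of one expansion. The printed statement needs corrections in degenerate parameter ranges, and we show by example that it is false without them.

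## 1 Introduction

Safe exploration methods in reinforcement learning (RL) start from a few policies known to be safe and use the resulting data to certify more. ActSafe (As et al., 2025) does this with a Gaussian process (GP) model of the dynamics. In each episode it runs the certified policy with the largest optimistic uncertainty.

The analysis of ActSafe fixes the current safe set, waits until all its policies are evaluated accurately, records one expansion, and starts again. The waiting times depend on one another through implicit inequalities, and a further induction controls their sum. Altogether, the proof of the main result (their Theorem 4.8) has eleven intermediate statements and imports five results besides the confidence bound.

The restarts are unnecessary. An episode in which the model is accurate on the *current* safe set completes an expansion. Any other episode uses up part of an information budget shared by the whole run. It therefore suffices to count the episodes of the second kind, once.

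**Contributions**

- We prove the ActSafe guarantee from two short lemmas. One compares two controlled systems and handles safety, model error and optimism. The other counts episodes.
- We obtain a sample complexity that is additive in $H$. It implies the original bound with no additional constant or logarithmic factor.
- We identify three corrections that the printed statement needs and give a counterexample for each.

## 2 Related Works

**Safe set expansion.** The analysis by epochs comes from safe Bayesian optimization (Sui et al., 2015; Berkenkamp et al., 2021; Hübotter et al., 2024). Closest to our argument is that of Prajapat et al. (2024, Theorem 1). They sample only where the confidence width exceeds a threshold and bound the total number of such samples, which removes the dependence on the discretization size. Prajapat et al. (2025) and Vignola et al. (2026) build related thresholds into algorithms for unknown dynamics, and Wendl et al. (2026) bound the regret of another safe method. We apply the threshold idea to ActSafe itself, where it appears only in the analysis. We know of no other proof of the ActSafe theorem besides the original.

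**Counting informative rounds.** The alternative between being accurate and learning something goes back at least to Kearns & Singh (2002). Bounds on the number of rounds with large uncertainty are standard for bandits (Russo & Van Roy, 2013; Flynn & Reeb, 2024). Our information budget is that of Srinivas et al. (2012), applied to the most uncertain point of each episode as in Fan & Ming (2021). Martingale comparisons of expected and observed uncertainty are also known (Kirschner & Krause, 2018; Iten et al., 2026). Lemma A.2 is a variant of these.

**Comparing returns.** Lemma A.1 combines the telescoping argument of Kakade & Langford (2002) with a comparison of shifted Gaussians, an idea used by Kakade et al. (2020) and Sukhija et al. (2023). As et al. use separate versions for a change of policy and a change of model. Our treatment of safety and optimism follows theirs.

## 3 Problem Setting

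Let $\mathcal Z=\mathbb R^{d_s}\times\mathcal A$ be the state-action space, with $\mathcal A\subseteq\mathbb R^{d_a}$. A policy $\pi\in\Pi$ and a model $f:\mathcal Z\to\mathbb R^{d_s}$ generate a trajectory from a given state $s_0$ by
$$s_{t+1}=f(s_t,\pi(s_t))+w_t,\qquad t=0,\dots,T-1 .$$
Policies may depend on $t$, which we suppress. For a bounded function $g$ on $\mathcal Z$, write
$$J_g(\pi,f)=\mathbb E_{\pi,f}\sum_{t=0}^{T-1}g(s_t,\pi(s_t)),\qquad J_g(\pi)=J_g(\pi,f^*),$$
where $f^*$ is the unknown true model.

**Task.** The reward $r\in[0,R_{\max}]$ and the cost $c\in[0,C_{\max}]$ are known. A policy is *safe* if $J_c(\pi)\le d$. The agent seeks a large $J_r$ and may run only safe policies.

Episodes are numbered from $0$. As in the appendix of As et al., the estimates, sets and policy with index $n$ are computed from the history $\mathcal F_n$ of the first $n$ episodes. Episode $n$ visits the state-action pairs $z_{n,0},\dots,z_{n,T-1}$.

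## 4 ActSafe: Safety and Sample Complexity

### 4.1 Assumptions

The assumptions are those of As et al.

**Assumption 4.1 (Continuity).** The policies are continuous, and $f^*$ and $c$ have Lipschitz constants $L_f$ and $L_c$.

**Assumption 4.2 (Noise).** The $w_t$ are independent with law $\mathcal N(0,\sigma^2I)$.

**Assumption 4.3 (Safe seed).** A nonempty set $\mathcal S_0\subseteq\Pi$ of safe policies is given.

**Assumption 4.4 (Regularity).** Each coordinate $f_j^*$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$, and $\sigma_0^2:=\sup_z k(z,z)\in(0,\infty)$.

As usual, the RKHS is taken to be separable, all functions and selections are measurable, and the maximizers used by the algorithm exist.

Let $\mu_{n,j}$ and $\sigma_{n,j}$ be the GP posterior mean and standard deviation of coordinate $j$, for kernel $k$ and noise variance $\sigma^2$. All coordinates have the same posterior variance, so the uncertainty satisfies
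$$u_n(z):=\big\|(\sigma_{n,j}(z))_{j\le d_s}\big\|=\sqrt{d_s}\,\sigma_{n,1}(z)\le\sqrt{d_s}\,\sigma_0 .$$
The maximum information gain is
$$\gamma_n=\sup_{x_1,\dots,x_n\in\mathcal Z}\tfrac12\log\det\big(I+\sigma^{-2}[k(x_i,x_l)]_{i,l}\big).$$

**Lemma 4.5 (Confidence bound; Abbasi-Yadkori, 2012, Theorem 3.11; see also Durand et al., 2018).** *Fix $j$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, for all $n\ge0$ and $z\in\mathcal Z$,*
$$|\mu_{n,j}(z)-f_j^*(z)|\le\Big(B+\sqrt{2\gamma_{nT}+2\log(1/\delta')}\Big)\sigma_{n,j}(z).$$

As et al. leave the confidence width unspecified. For $\delta\in(0,1)$ we take the standard one (Chowdhury & Gopalan, 2017, in the form of Vignola et al., 2026):
$$\beta_n=B+\sqrt{2\big(\gamma_{nT}+1+\log(d_s/\delta)\big)} .$$
The plausible models form the decreasing sets
$$\mathcal M_n=\{f:\ |\mu_{m,j}(z)-f_j(z)|\le\beta_m\sigma_{m,j}(z)\ \text{ for all } m\le n,\ j,\ z\}.$$
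Let $\mathcal E$ be the event that $f^*\in\mathcal M_n$ for all $n$. Lemma 4.5 with $\delta'=\delta/(e\,d_s)$ gives $\Pr(\mathcal E)\ge1-\delta/e$.

### 4.2 Algorithmic Framework

**Safe set expansion.** With $\Delta_t=\|\pi(s_t)-\pi'(s_t)\|$, define
$$D(\pi,\pi')=\mathbb E_{\pi',f^*}\sum_{t=0}^{T-1}\Big[\min\{L_c\Delta_t,2C_{\max}\}+TC_{\max}\min\{L_f\Delta_t/\sigma,1\}\Big].$$

**Definition 4.6.** Let $P_n(\pi)=\sup_{f\in\mathcal M_n}J_c(\pi,f)$. For $\epsilon>0$, the safe sets $\mathcal S_n$ and the reachable sets $\mathcal R_h^\epsilon$ are given by $\mathcal R^\epsilon_0=\mathcal S_0$ and
$$\begin{aligned}
\mathcal S_{n+1}&=\mathcal S_n\cup\{\pi:\ P_{n+1}(\pi')+D(\pi,\pi')\le d\text{ for some }\pi'\in\mathcal S_n\},\\
\mathcal R^\epsilon_{h+1}&=\mathcal R^\epsilon_h\cup\{\pi:\ J_c(\pi')+D(\pi,\pi')\le d-\epsilon\text{ for some }\pi'\in\mathcal R^\epsilon_h\}.
\end{aligned}$$

**The algorithm.** In episodes $n=0,\dots,N-1$, ActSafe runs $\pi_n$, where
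$$(\pi_n,f_n)\in\operatorname*{arg\,max}_{\pi\in\mathcal S_n,\ f\in\mathcal M_n}J_{u_n}(\pi,f).\tag{1}$$
Afterwards it may run any policy in $\mathcal S_n$, and it recommends
$$\tilde\pi_n\in\operatorname*{arg\,max}_{\pi\in\mathcal S_n}\ \inf_{f\in\mathcal M_n}J_r(\pi,f).$$
If $\mathcal M_n$ is empty, which cannot happen on $\mathcal E$, it uses a fixed policy from $\mathcal S_0$.

Put $\rho=\sigma_0^2/\sigma^2$ and $G=\max\{C_{\max},R_{\max},\sigma_0\}$. For a constant $C$, the cost of one expansion in the bound of As et al. is
$$K_N=\frac{\gamma_N\,\beta_N^4\,T^6C^4\,d_s\sigma_0^2}{\epsilon^2\log(1+\rho)} .$$

**Theorem 4.7.** *Suppose Assumptions 4.1–4.4 hold. Fix $\epsilon>0$, integers $H\ge0$ and $N\ge1$, and*
$$C\ge(1+\sqrt{d_s})\max\Big\{\frac G\sigma,\ \frac1{T\beta_N}\Big\}.\tag{2}$$
*With probability at least $1-\delta$, both of the following hold.*

1. *For every $n\ge0$, all policies in $\mathcal S_n$ are safe. In particular, every episode is safe.*
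2. *If $N\ge H+K_N$, then for all $n\ge N$,*
$$\sup_{\pi\in\mathcal R_H^\epsilon}J_r(\pi)-J_r(\tilde\pi_n)\le\epsilon .$$

**Corollary 4.8 (The ActSafe theorem).** *Let $n^*$ be the smallest positive integer with $n^*\ge(H+1)K_{n^*}$, and take $N=n^*$. In each of the following cases, with probability at least $1-\delta$, every episode is safe and the bound in part 2 holds for all $n\ge n^*$:*

- *(a) $C$ satisfies (2) and $n^*>H$;*
- *(b) $C\ge(1+\sqrt{d_s})G/\sigma$ and $\sigma\le T\beta_{n^*}\sigma_0$.*

**Relation to the printed statement.** The inequality defining $n^*$ is exactly that of As et al. Their statement differs from case (a) in three ways, and Appendix B shows that each difference makes it false for some parameters.

- They print $C=(1+\sqrt{d_s})G$, while their proof uses $C=(1+\sqrt{d_s})G/\sigma$. The factor $1/\sigma$ is needed.
- They have no lower bound on $T\beta_NC$, although their Lemma A.7 replaces $1+T\beta_NC$ by $T\beta_NC$. The second term in (2) supplies this bound.
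- They allow $n^*$ to be smaller than $H$, although the safe set expands only once per episode.

Case (b) shows that the last two points matter only if the noise level $\sigma$ exceeds $T\beta_{n^*}\sigma_0$. Otherwise their theorem holds with the constant from their own proof, and also with the printed constant if $\sigma\ge1$. Theorem 4.7 covers all parameter values.

**Other conventions.** Reading $\sigma_0$ as any larger bound on the prior uncertainty, or $\gamma_N$ as the information gain of $NT$ points, only increases $K_N$. These readings are therefore covered. For an arbitrary deterministic nondecreasing width $\beta_n>0$, the same proof gives failure probability at most $\Pr(\mathcal E^c)+e^{-\beta_N^2/2}$.

**Proof idea.** By optimism, if some plausible model misjudges some policy of $\mathcal S_n$ by more than $\epsilon$, then $\pi_n$ meets substantial uncertainty in expectation. With high probability this happens in fewer than $K_N$ episodes, so at least $H+1$ others remain. The first $H$ of them expand the safe set to $\mathcal R_H^\epsilon$, and the next one certifies the rewards on that set. Appendix A contains the full proof.

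## 5 Conclusions

The ActSafe guarantee follows from one comparison inequality and one count. The information budget is charged once for the whole run, so no epoch lengths are needed and each expansion adds only one episode to the requirement on $N$. The argument also avoids two gaps in the original proof: its Lemma A.7 applies a pathwise information bound to conditional expectations, and its Lemma A.11 uses the monotonicity of $\gamma_n\beta_n^4$ in the wrong direction. Like the original theorem, our result concerns the idealized algorithm with exact optimization.

## A Proofs

**Lemma A.1 (Comparison).** *Let $g:\mathcal Z\to[0,g_{\max}]$. For any policies $\pi,\pi'$ and models $f,f'$, with $z_t=(s_t,\pi(s_t))$ and $z_t'=(s_t,\pi'(s_t))$,*
$$|J_g(\pi,f)-J_g(\pi',f')|\le\mathbb E_{\pi',f'}\sum_{t=0}^{T-1}\Big[|g(z_t)-g(z'_t)|+Tg_{\max}\min\Big\{\frac{0.4\,\|f(z_t)-f'(z_t')\|}{\sigma},1\Big\}\Big].$$

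*Proof.* Let $V_t(s)\in[0,Tg_{\max}]$ be the expected sum of $g$ under $(\pi,f)$ from state $s$ at time $t$. Then $V_T=0$ and $V_t(s_t)=g(z_t)+\mathbb E_wV_{t+1}(f(z_t)+w)$. Telescoping $V_t(s_t)$ along a trajectory of $(\pi',f')$ gives
$$J_g(\pi,f)-J_g(\pi',f')=\mathbb E_{\pi',f'}\sum_{t=0}^{T-1}\Big[g(z_t)-g(z_t')+\mathbb E_wV_{t+1}(f(z_t)+w)-\mathbb E_wV_{t+1}(f'(z'_t)+w)\Big].$$
The last two terms differ by at most $Tg_{\max}$ times the total variation distance between the two Gaussians. With $\Phi$ the standard normal distribution function, that distance is
$$\mathrm{TV}\big(\mathcal N(m,\sigma^2I),\mathcal N(m',\sigma^2I)\big)=2\Phi\Big(\frac{\|m-m'\|}{2\sigma}\Big)-1\le\min\Big\{\frac{0.4\,\|m-m'\|}{\sigma},1\Big\},\tag{3}$$
because $\Phi'\le1/\sqrt{2\pi}<0.4$. ∎

**Lemma A.2 (Counting).** *For $0\le n<N$, let $Y_n\in[0,1]$ be $\mathcal F_{n+1}$-measurable, and suppose that $\sum_nY_n^2\le\Gamma$ for a constant $\Gamma$. For $p>0$, let $\mathcal I=\{n<N:\mathbb E[Y_n\mid\mathcal F_n]>p\}$. Then*
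$$\Pr\big(|\mathcal I|\ge3\Gamma/p^2\big)\le e^{-\Gamma/(4p)}.$$

*Proof.* For $y\in[0,1]$ we have $y\log2\le y/\sqrt2\le p/4+y^2/(2p)$, and therefore
$$e^{p/4-y^2/(2p)}\le e^{p/2}\,2^{-y}\le e^{p/2}(1-y/2).$$
On the event $\{n\in\mathcal I\}\in\mathcal F_n$, the right side at $y=Y_n$ has conditional mean at most $e^{p/2}(1-p/2)\le1$. Successive conditioning gives $\mathbb E\prod_{n\in\mathcal I}e^{p/4-Y_n^2/(2p)}\le1$. Hence $\mathbb E\,e^{p|\mathcal I|/4}\le e^{\Gamma/(2p)}$, and Markov's inequality gives the claim. ∎

### Proof of Theorem 4.7

**Step 1: Safety.** Lemma A.1 with $g=c$ and $f=f'=f^*$, together with Assumption 4.1, gives $J_c(\pi)\le J_c(\pi')+D(\pi,\pi')$. On $\mathcal E$ we also have $J_c(\pi')\le P_n(\pi')$ for all $n$. So every policy ever added to $\mathcal S_0$ is safe, which proves part 1.

For part 2, let $N\ge H+K_N$. We may assume $\epsilon<TR_{\max}$, since otherwise every policy is $\epsilon$-optimal. Write $\beta=\beta_N$ and $\gamma=\gamma_N$, and set
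$$b=T\beta C,\qquad p=\frac{\epsilon}{0.4\,b^2T\sqrt{d_s}\,\sigma_0},\qquad\Gamma=\frac{2\gamma}{\log(1+\rho)},\qquad Y_n=\max_{t<T}\frac{u_n(z_{n,t})}{\sqrt{d_s}\,\sigma_0}\in[0,1].$$
Substituting, and using $C^2\ge4R_{\max}\sigma_0/\sigma^2$ for the second relation, we get
$$3\Gamma/p^2=0.96\,K_N,\qquad 1/p\ge1.6\,T^2\beta^2\rho.\tag{4}$$
Call an episode $n<N$ *accurate* if $\mathbb E[Y_n\mid\mathcal F_n]\le p$.

**Step 2: In an accurate episode, the model error is at most $\epsilon$.** Work on $\mathcal E$. Let $n$ be accurate, $\pi\in\mathcal S_n$ and $f\in\mathcal M_n$. Since $\|f-f^*\|\le2\beta u_n$ pointwise, Lemma A.1 with $(\pi',f')=(\pi,f^*)$ gives
$$|J_g(\pi,f)-J_g(\pi)|\le\frac{0.8\,T\beta g_{\max}}{\sigma}\,J_{u_n}(\pi).\tag{5}$$
By (2), both $1$ and $T\beta G/\sigma$ are at most $b/(1+\sqrt{d_s})$. Use (1), and then (5) for $(\pi_n,f_n)$ with $g=u_n$:
$$J_{u_n}(\pi)\le J_{u_n}(\pi_n,f_n)\le\Big(1+\frac{T\beta\sqrt{d_s}\,\sigma_0}{\sigma}\Big)J_{u_n}(\pi_n)\le b\,J_{u_n}(\pi_n)\le b\,T\sqrt{d_s}\,\sigma_0\,p .$$
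For $g\in\{r,c\}$ the coefficient in (5) is at most $0.4\,b$. By the definition of $p$,
$$|J_g(\pi,f)-J_g(\pi)|\le\epsilon\qquad\text{for all }\pi\in\mathcal S_n,\ f\in\mathcal M_n,\ g\in\{r,c\}.\tag{6}$$

**Step 3: With probability at least $1-\delta/e$, more than $H$ episodes are accurate.** If $p\ge1$, all $N>H$ episodes are accurate, so let $p<1$.

Let $x_n$ be a point of episode $n$ that attains the maximum in $Y_n$. Let $v_n$ be the GP posterior variance at $x_n$ given observations at $x_0,\dots,x_{n-1}$ only. Dropping observations cannot decrease a posterior variance, so $\sigma_0^2Y_n^2\le v_n$. Concavity of the logarithm and the Schur complement formula for determinants give, on every sample path,
$$\log(1+\rho)\sum_{n<N}Y_n^2\le\sum_{n<N}\log(1+\rho Y_n^2)\le\sum_{n<N}\log\Big(1+\frac{v_n}{\sigma^2}\Big)=\log\det\big(I+\sigma^{-2}[k(x_i,x_l)]_{i,l<N}\big)\le2\gamma .$$
Thus $\sum_nY_n^2\le\Gamma$. By Lemma A.2 and (4), more than $N-K_N\ge H$ episodes are accurate, except with probability at most $e^{-\Gamma/(4p)}$.

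To bound this probability, note that $\Gamma\ge2\gamma/\rho$, so $N\ge K_N\ge3\Gamma\ge6\gamma/\rho$. Repeating one point $N$ times in the definition of $\gamma$ shows that $e^{2\gamma}\ge1+N\rho\ge1+6\gamma$ and $\gamma>0$. By convexity, $e^{2x}<1+6x$ on $(0,3/4]$, so $\gamma>3/4$. Now (4) gives
$$\Gamma/(4p)\ge0.8\,\gamma\beta^2\ge\beta^2/2\ge\log(e/\delta).$$

**Step 4: Each accurate episode completes an expansion.** With probability at least $1-2\delta/e\ge1-\delta$, both $\mathcal E$ and the event of Step 3 occur. Assume that they do.

Let $h(n)$ be the number of accurate episodes before episode $n$. We claim that $\mathcal R^\epsilon_{h(n)}\subseteq\mathcal S_n$ for $n\le N$. This holds for $n=0$. It passes from $n$ to $n+1$ if $n$ is not accurate, since $\mathcal S_n\subseteq\mathcal S_{n+1}$. If $n$ is accurate, (6) gives
$$P_{n+1}(\pi')\le P_n(\pi')\le J_c(\pi')+\epsilon\qquad\text{for all }\pi'\in\mathcal R^\epsilon_{h(n)},$$
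and so $\mathcal R^\epsilon_{h(n)+1}\subseteq\mathcal S_{n+1}$ by Definition 4.6. This proves the claim.

Let $m<N$ be the $(H+1)$-st accurate episode. For $n\ge N$ we have $\mathcal R_H^\epsilon\subseteq\mathcal S_m\subseteq\mathcal S_n$ and $f^*\in\mathcal M_n\subseteq\mathcal M_m$. Therefore, for every $\pi\in\mathcal R_H^\epsilon$,
$$J_r(\tilde\pi_n)\ge\inf_{f\in\mathcal M_n}J_r(\tilde\pi_n,f)\ge\inf_{f\in\mathcal M_n}J_r(\pi,f)\ge J_r(\pi)-\epsilon,$$
where the last inequality is (6) at episode $m$. ∎

### Proof of Corollary 4.8

Write $K=K_{n^*}$. If $K\ge1$, then $n^*\ge(H+1)K\ge H+K$. If $K<1$ and $n^*>H$, then again $n^*\ge H+K$. So Theorem 4.7 gives case (a).

In case (b), condition (2) holds because $G/\sigma\ge\sigma_0/\sigma\ge1/(T\beta_{n^*})$. As before, we may assume $\epsilon<TR_{\max}$. Then (4) gives $1/p\ge1$. Also $\Gamma\ge1$, since $2\gamma_{n^*}\ge\log(1+\rho)$. Hence $K\ge1$ by (4), and Theorem 4.7 applies. ∎

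## B Counterexamples to the Printed Statement

This appendix is not used in the proof. Throughout, $d_s=1$, $B=1$, $\delta=1/4$ and $c\equiv0$, and policies play a constant action. We keep $\rho\le1/100$, so $\beta_1$ stays bounded. Note that $\gamma_1=\frac12\log(1+\rho)$.

**The two terms in (2).** Let $T=2$, $H=0$, $s_0=0$, $d=1$ and $\mathcal A=[-1,1]$. Let $\Pi=\mathcal S_0$ consist of the actions $\pm1$. Take
$$k\big((s,a),(s',a')\big)=\sigma_0^2aa',\qquad f^*(s,a)=\theta\sigma_0a,\qquad r(s,a)=R\cdot\mathbf 1\{s>0\},$$
with an unknown sign $\theta$ and $R_{\max}=C_{\max}=R$. The wrong action loses $R(2\Phi(\sqrt\rho)-1)$, which exceeds $\epsilon:=R\sqrt\rho/2$.

By (3), the laws of the first episode under the two signs are within total variation distance $0.4\cdot2\sqrt{2\rho}<0.2$. For one of the signs, $\tilde\pi_1$ is therefore wrong with probability at least $0.4>\delta$. So the guarantee fails whenever $n^*=1$, that is, whenever
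$$K_1=128\,\beta_1^4C^4\sigma^2/R^2\le1 .$$
This happens in both of the following cases.

- *Without the factor $1/\sigma$.* Take $R=\sigma$ and $\sigma_0=\sigma/10$. The printed constant is $C=2\sigma$, and $K_1=2048\,\beta_1^4\sigma^4\to0$ as $\sigma\to0$.
- *Without the term $1/(T\beta_N)$.* Take $\sigma=1$ and $R=\sigma_0$. Both constants of As et al. equal $2\sigma_0$, and $K_1=2048\,\beta_1^4\sigma_0^2\to0$ as $\sigma_0\to0$.

**Fewer episodes than expansions.** Let $T=1$, $\Pi=\mathcal A=[0,1]$, $\mathcal S_0=\{0\}$, $r(s,a)=a$, $f^*=0$ and $k\equiv\sigma_0^2$. Take $L_f=0$ and $L_c=R_{\max}=C_{\max}=\sigma=1$, so that $D(a,a')=|a-a'|$. With $d=1/2$, $\epsilon=1/4$ and $H=4$, we have $\mathcal R_H^\epsilon=[0,1]$ and $\mathcal S_1=[0,1/2]$.

The printed constant $C=2$ satisfies (2), and $K_1=128\,\beta_1^4\sigma_0^2$. For small $\sigma_0$ this gives $n^*=1$, yet $\tilde\pi_1$ loses at least $1/2>\epsilon$.
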